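# An algorithmic converse to the qualification condition of primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual splitting methods for minimizing $F(x)+G(x)+H(Lx)$ converge when a minimizer exists and the cone generated by $L(\operatorname{dom}G)-\operatorname{dom}H$ is a closed subspace. We prove a converse for all algorithms, deterministic or randomized, that access $G$ and $H$ through their proximity operators. Fix $L$ and the two domains in separable Hilbert spaces, and assume that $L(\operatorname{dom}G)\cap\operatorname{dom}H$ has at least two points. If the cone is not a subspace, every algorithm has an arbitrarily small probability of converging weakly to a minimizer on some solvable problem with these domains and no duality gap. If the cone is a nonclosed subspace, the same holds for oracles of arbitrarily high finite precision, allowing an arbitrarily small unknown translation of $\operatorname{dom}H$. In this sense, the classical condition is exactly the condition on the domains under which a convergent algorithm exists. For suitable unbounded domains in $\mathbb R^3$, no deterministic algorithm can even guarantee that the distance to the solution set tends to zero.

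## 1 Introduction – Problem Formulation

Throughout, $\mathcal X$ and $\mathcal Y$ are separable real Hilbert spaces. The set of proper lower semicontinuous convex functions on a Hilbert space $\mathcal H$ is written $\Gamma_0(\mathcal H)$. For $\Phi\in\Gamma_0(\mathcal H)$ and $\tau>0$, $\operatorname{prox}_{\tau\Phi}(z)$ is the minimizer of $\Phi+\|\cdot-z\|^2/(2\tau)$. We write $\iota_S$ for the indicator function of a set $S$, and $a_+=\max(a,0)$. The remaining notation is that of [5].

We study the problem considered by Condat [1],

$$\text{Find }\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\;F(x)+G(x)+H(Lx),\tag{1}$$

where

- $F$ is convex and has a $\beta$-Lipschitz gradient;
- $G\in\Gamma_0(\mathcal X)$ and $H\in\Gamma_0(\mathcal Y)$ are available through their proximity operators;
- $L:\mathcal X\to\mathcal Y$ is bounded and linear;
- the problem is *solvable*: its infimum is finite and attained.

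The dual problem is to minimize $(F+G)^*(-L^*y)+H^*(y)$. There is *no duality gap* if the two optimal values add up to zero. Equivalently, $V(w)=\inf_x F(x)+G(x)+H(Lx-w)$ is lower semicontinuous at $0$.

Primal-dual methods [1–3] solve the Kuhn–Tucker inclusions

$$0\in\nabla F(\hat x)+\partial G(\hat x)+L^*\hat y,\qquad L\hat x\in\partial H^*(\hat y).\tag{2}$$

These may have no solution even though (1) is solvable and has no duality gap. The standard remedy [1, eq. (8)] is the condition of Attouch and Brezis [4]. With $C=\operatorname{dom}G$ and $Q=\operatorname{dom}H$, it reads $0\in\operatorname{sri}(LC-Q)$, that is,

$$\boxed{\;\mathcal K:=\bigcup_{\lambda>0}\lambda(LC-Q)\ \text{ is a closed linear subspace of }\mathcal Y.\;}\tag{3}$$

Under (3), solvability of (1) implies solvability of (2) [1, 5].

One might suspect that (3) is only the price of computing a dual solution. A method designed for $\hat x$ alone could use penalization, anchoring, restarts or randomization, and might converge whenever $\hat x$ exists.

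We show that there is no such method. Except when $LC\cap Q$ is a single point, *every* pair of domains violating (3) defeats *every* algorithm in the model of Sect. 2. Thus, if any algorithm has a convergence guarantee based on the domains alone, the algorithm of [1] has one too.

The reason is that, when (3) fails, one can raise the objective on the feasible set without changing the answers an algorithm has already received. An adversary can therefore wait until the iterates approach one solution, move the solution elsewhere, and repeat.

Sect. 2 defines the model and discusses earlier work. Sect. 3 states and proves the main theorem. Sect. 4 treats the distance to the solution set, other oracles, and the limits of the result.

## 2 Algorithms under Study

Our reference is the unrelaxed method of [1], found independently by Vũ [2].

**Algorithm 1.** Choose $\tau,\sigma>0$ with $1/\tau-\sigma\|L\|^2>\beta/2$ and a starting pair $(x_0,y_0)$. For $N\ge0$, set

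$$\left|\begin{array}{l}x_{N+1}=\operatorname{prox}_{\tau G}\big(x_N-\tau\nabla F(x_N)-\tau L^*y_N\big)+e_N,\\[2pt] y_{N+1}=\operatorname{prox}_{\sigma H^*}\big(y_N+\sigma L(2x_{N+1}-x_N)\big)+e'_N.\end{array}\right.$$

If (2) has a solution and the errors are absolutely summable, then $(x_N,y_N)$ converges weakly to a solution of (2) [1, Theorem 1].

To describe its competitors, we call *query* a choice of $\Phi\in\{G,H\}$, a point $z$, a step size $\tau>0$ and a tolerance $\gamma>0$.

- The *exact oracle* returns $(x,\Phi(x))$, where $x=\operatorname{prox}_{\tau\Phi}(z)$.
- A *finite-precision oracle* is a deterministic Borel map that returns a pair within distance $\gamma$ of the exact answer.

The exact oracle is a particular finite-precision oracle. Moreau's identity gives access to the proximity operators of the conjugates. Values of $G$ and $H$ at freely chosen points are not available.

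**Algorithm 2 (generic algorithm).** Draw a random seed. For $N=1,2,\ldots$:

1. Form a query from the seed and the previous answers.
2. Receive the answer of the oracle.
3. Output $x_N\in\mathcal X$, formed from the seed and the first $N$ answers.

The rules in steps 1 and 3 are only required to be measurable. They may use complete knowledge of $F$ and $L$, unlimited memory and unlimited computation. A method with several calls per iteration fits this form by repeating its last iterate. From now on, "algorithm" means an instance of Algorithm 2. A run *succeeds* if $x_N$ converges weakly to a solution of (1).

Fix $L$ and two sets $C$ and $Q$ that are the domains of some $G_0\in\Gamma_0(\mathcal X)$ and $H_0\in\Gamma_0(\mathcal Y)$. These sets need not be closed, and the algorithm may know them. For $\varepsilon\ge0$, let $\mathcal P_\varepsilon$ be the class of solvable problems (1) with

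$$\operatorname{dom}G=C,\qquad\operatorname{dom}H=Q+q\quad\text{for some }\|q\|\le\varepsilon.$$

In $\mathcal P_0$, both domains are known exactly.

### 2.1 Relationship to Existing Results

#### 2.1.1 Case of a fixed algorithm

The closest work is that of Ryu, Liu and Yin [6], who analyze Douglas–Rachford splitting and ADMM when (2) has no solution. Under strong duality they obtain guarantees on residuals and objective values. Bauschke and Moursi [7] prove convergence of the Douglas–Rachford shadows for inconsistent feasibility problems in which the distance between the sets is attained.

Counterexamples to convergence of the iterates are known for several smooth convex optimization methods [8], for the Frank–Wolfe method [9], and for variable-smoothing splitting methods [10]. Each is built for a specific iteration.

#### 2.1.2 Case of all algorithms

Oracle lower bounds [11] limit the accuracy reachable within a given budget. Noncomputability results [12, 13] rule out certified approximation of solutions, or computable rates of convergence. Both kinds of obstruction also occur on classes where the iterates of standard methods converge.

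Here convergence itself is at stake, at any speed. In the language of the solvability complexity index [14], we show that one limit is not enough. To our knowledge, this threshold has not been identified with (3) before.

The strategy of waiting for an algorithm to commit and then changing the instance goes back to Gold [15]. Nested forms of it are used in inductive inference against probabilistic learners; see [16]. Lemma 1 adapts this idea. The subsequence extractions in Sect. 3.4 are of the classical gliding-hump type.

## 3 Impossibility Proof

**Theorem 1.** *Assume that $LC\cap Q$ contains at least two points.*

(i) *If $\mathcal K$ is a closed subspace, there is $\varepsilon>0$ such that Algorithm 1, with summable tolerances, succeeds on every problem of $\mathcal P_\varepsilon$ with every finite-precision oracle.*

(ii) *If $\mathcal K$ is not a subspace, then for every algorithm and every $p>0$, there is a problem of $\mathcal P_0$ on which the probability of success with the exact oracle is less than $p$.*

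(iii) *If $\mathcal K$ is a nonclosed subspace, then for every algorithm and all $p,\varepsilon>0$, there are a problem of $\mathcal P_\varepsilon$ and a finite-precision oracle for it with which the probability of success is less than $p$.*

*The problems in* (ii) *and* (iii) *can be chosen with $F=0$, a coercive objective and no duality gap.*

Part (i) is a direct consequence of [1]. Our contribution is (ii) and (iii). Together, the three parts give the following equivalence.

**Corollary 1.** *Assume that $LC\cap Q$ contains at least two points. Then* (3) *holds if and only if, for some $\varepsilon,p>0$, some algorithm succeeds with probability at least $p$ on all of $\mathcal P_\varepsilon$, with every finite-precision oracle. If $\mathcal Y$ is finite-dimensional, the equivalence also holds for $\mathcal P_0$ and the exact oracle.*

For example, (ii) applies in $\mathbb R^2$ with $L=I$, $C=[-1,1]\times[0,1]$ and $Q=[-1,1]\times\{0\}$. The Douglas–Rachford, Chambolle–Pock and Condat–Vũ methods, with any deterministic parameter rule, each fail on some solvable problem with these compact domains.

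### 3.1 The adversary

Let $I_0=[-\frac12,\frac12]$ and $f_0=\operatorname{dist}(\cdot,I_0)$. A *profile* is a convex function $f:\mathbb R\to\mathbb R$ that has a zero and for which $f-f_0$ is nonnegative and bounded. Its zeros lie in $I_0$.

Fix $\rho\in\,]0,\frac14]$. A *history* is a finite or infinite sequence $\pi=((f_j,n_j))_{j\ge1}$ of profiles and integers $1<n_1<n_2<\cdots$ such that, with

$$d_j=\|f_j-f_{j-1}\|_\infty,$$

all partial sums of $\sum_j\sqrt{d_j}$ are less than $\rho$. The empty sequence is a history with last profile $f_0$. We write $\pi|k$ for the first $k$ terms of $\pi$. Along an infinite history, $f_j$ converges uniformly to a profile $f_\pi$.

We will construct oracles $O_\pi$, indexed by histories, with two properties.

- **(P1)** Let $\pi'$ be a history obtained by appending $(f,n)$ to a finite history $\pi$. For fixed $\pi$, $f$ and a fixed query, $O_{\pi'}$ and $O_\pi$ give the same answer for all sufficiently large $n$.
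- **(P2)** Let $\pi$ be infinite. If the oracles $O_{\pi|l}$, $l\ge k$, all give the same answer to a query, then $O_\pi$ gives that answer.

**Lemma 1.** *Assume* (P1) *and* (P2), *and consider an algorithm with real outputs $\theta_N$. For every $p>0$, there is an infinite history $\pi$ such that, with $O_\pi$, the probability that $\theta_N$ converges to a zero of $f_\pi$ is less than $p$.*

*Proof.* Suppose that this probability is at least $p$ for every infinite history.

Let $\Delta_N(\pi,\pi')$ be the probability that the runs with $O_\pi$ and $O_{\pi'}$, using the same seed, differ within the first $N$ answers. The *$N$-cost* of an extension $\pi'$ of a finite history $\pi$ is the sum, over the appended terms $j$, of

$$\sqrt{d_j}+\Delta_N\big(\pi'|(j-1),\,\pi'|j\big).$$

This cost is nondecreasing in $N$. It bounds $\Delta_N(\pi,\pi')$, by the union bound and, for infinite extensions, (P2). By (P1) and dominated convergence, the second summand can be made arbitrarily small by choosing $n_j$ large.

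Write $\operatorname{osc}[N,N']=\max_{N\le i,j\le N'}|\theta_i-\theta_j|$. We prove the following statement for every integer $r\ge0$. It is absurd for $r>2/p$.

> $(S_r)$ For every nondegenerate closed interval $I\subset I_0$ there is $\delta>0$ with the following property. Let $\pi$ be a finite history whose last profile $f$ vanishes on $I$, and let $N\ge1$, $\eta>0$. Then there are $N'\ge N$ and a finite extension of $\pi$, with last profile $f$ and $N$-cost at most $\eta$, under whose oracle $\Pr(\operatorname{osc}[N,N']\ge\delta)\ge rp/2-\eta$.

We may always take $\eta$ smaller than the unused part of $\rho$, so the extensions below are histories. The statement $(S_0)$ is trivial. Assume $(S_r)$.

*Step 1: one target.* Let $J\subset I_0$ be a nondegenerate closed interval, $\delta_J$ its constant in $(S_r)$, and $U$ an open neighborhood of $J$. Let $\pi,f,N,\eta$ be as in $(S_r)$, with $f=0$ on $J$. We find $N'\ge N$ and a finite extension, with last profile $f$ and $N$-cost at most $\eta$, under whose oracle

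$$\Pr\big(\operatorname{osc}[N,N']\ge\delta_J\ \text{ or }\ \theta_{N'}\in U\big)\ge rp/2+p-\eta.\tag{4}$$

Put $\eta'=\eta/5$ and $f'=\max\{f,\eta'^2\operatorname{dist}(\cdot,J)\}$. The zero set of $f'$ is $J$. Since $\operatorname{dist}(\cdot,J)\le f_0+1$, we have $0\le f'-f\le\eta'^2$. Append $f'$ at $N$-cost at most $2\eta'$.

Now apply $(S_r)$ on $J$ infinitely many times. The $i$-th application uses the tolerance $2^{-i}\eta'$ and produces a window $[N_i,N_i']$, where $N_1=N$ and $N_{i+1}=N_i'+1$. This gives an infinite history $\pi^\infty$ with limit profile $f'$. Under its oracle,

$$\Pr(\operatorname{osc}[N_i,N'_i]\ge\delta_J)\ge rp/2-2^{1-i}\eta'.$$

So, with probability at least $rp/2$, these oscillations occur infinitely often and $\theta_N$ diverges. With probability at least $p$, $\theta_N$ converges to a point of $J$. These two events are disjoint, and each implies the event in (4) for all large $N'$. Hence that event has probability at least $rp/2+p-\eta'$ for some $N'$.

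Truncate $\pi^\infty$ after an application $i$ with $N_{i+1}\ge N'$. This changes the probability by at most $\eta'$. Finally, append $f$ at $N'$-cost at most $2\eta'$. The total $N$-cost is at most $5\eta'$, and (4) holds.

*Step 2: many targets.* Given $I$, choose $M\ge2/p$ disjoint nondegenerate closed intervals $J_1,\ldots,J_M\subset I$. Choose open neighborhoods $U_i$ of them and $0<\delta\le\min_i\delta_{J_i}$ such that the $U_i$ are at mutual distance at least $\delta$.

Apply Step 1 to $J_1,\ldots,J_M$ on consecutive windows, each time with tolerance $\eta/M$. Let $[N,N']$ be the union of the windows. Under the final oracle, each of the $M$ events (4) has probability at least $rp/2+p-\eta$. If $\operatorname{osc}[N,N']<\delta$, at most one of them occurs. Therefore

$$M(rp/2+p-\eta)\le M\Pr(\operatorname{osc}[N,N']\ge\delta)+1,$$

which gives $(S_{r+1})$. $\square$

The next two lemmas are used for finite-precision oracles.

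**Lemma 2.** *Let $E_\pi$ be exact oracles indexed by histories. Suppose that, for each query, $E_{\pi'}\to E_\pi$ as $n\to\infty$ in the setting of* (P1), *and $E_{\pi|k}\to E_\pi$ as $k\to\infty$ for infinite $\pi$. Then there are finite-precision versions $O_\pi$ of $E_\pi$ satisfying* (P1) *and* (P2).

*Proof.* Fix a query with tolerance $\gamma$. For the empty history, use the exact answer. When a term is appended, keep the previous answer if its distance to the new exact answer is strictly less than $\gamma$. Otherwise replace it by the new exact answer.

The error is then always strictly less than $\gamma$, which gives (P1). Along an infinite history the exact answers form a Cauchy sequence, so there are only finitely many replacements. Let $O_\pi$ return the final answer. Its error is at most $\gamma$, and (P2) holds. All these maps are Borel. $\square$

Call $D\subset\operatorname{dom}\Phi$ *graph-dense* for $\Phi$ if $\{(x,\Phi(x)):x\in D\}$ is dense in the graph of $\Phi$.

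**Lemma 3.** *Let $\Phi_n,\Phi\in\Gamma_0(\mathcal H)$, $\tau>0$ and $z_n\to z$. Assume that either*

(a) *$\Phi_n\ge\Phi$, and $\Phi_n\to\Phi$ pointwise on a set that is graph-dense for $\Phi$; or*

(b) *$\Phi_n$ increases pointwise to $\Phi$.*

*Then the exact answer for $(\Phi_n,z_n,\tau)$ converges to the exact answer for $(\Phi,z,\tau)$.*

*Proof.* First let $z_n=z$. Put $J_n=\Phi_n+\|\cdot-z\|^2/(2\tau)$, with minimizer $x_n$, and define $J$ and $x$ likewise.

In case (a), graph density gives $\min J_n\to\min J$. Moreover,
$$\min J+\|x_n-x\|^2/(2\tau)\le J(x_n)\le\min J_n.$$

In case (b), for $l\ge n$,
$$\min J_n+\|x_l-x_n\|^2/(2\tau)\le J_n(x_l)\le\min J_l\le\min J.$$
So $(x_l)$ has a limit $x'$. Lower semicontinuity gives $J_n(x')\le\lim_l\min J_l$ for every $n$. Hence $x'=x$ and $\min J_l\to\min J$.

In both cases $x_n\to x$ and $\Phi_n(x_n)\to\Phi(x)$. For general $z_n$, let $x_n'=\operatorname{prox}_{\tau\Phi_n}(z_n)$. Then $\|x_n'-x_n\|\le\|z_n-z\|$. The subgradients $(z-x_n)/\tau$ and $(z_n-x_n')/\tau$ are bounded, so $\Phi_n(x_n')-\Phi_n(x_n)\to0$. $\square$

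### 3.2 Common setting and proof of (i)

Choose $x^-,x^+\in C$ such that $Lx^-$ and $Lx^+$ are distinct points of $Q$. Let $\bar x$ be their midpoint. Let $t$ be a continuous affine function on $\mathcal Y$ with $t(Lx^\pm)=\pm1$.

Choose $\ell$ such that $G_0+\|\cdot\|^2\le\ell-1$ at $x^\pm$ and $H_0+\|\cdot\|^2\le\ell-1$ at $Lx^\pm$. Set

$$G_1=(G_0+\|\cdot\|^2-\ell)_+,\qquad H_1=(H_0+\|\cdot\|^2-\ell)_+.$$

These functions are coercive and have domains $C$ and $Q$. Their zero sets $C_1$ and $Q_1$ are convex and weakly compact. So is $\Omega=LC_1-Q_1$, which contains $0$.

By convexity, $\bar x+\lambda(x-\bar x)\in C_1$ whenever $x\in C$ and $0\le\lambda\le1/(1+G_1(x))$. The same holds for $Q_1$ and $L\bar x$. Consequently $\mathcal K=\bigcup_{\lambda>0}\lambda\Omega$.

For $y\in\mathcal Y$, define

$$A_y(x)=\langle y,Lx-L\bar x\rangle,\qquad B_y(u)=\langle y,L\bar x-u\rangle,\qquad h(y)=\max_{w\in\Omega}\langle y,w\rangle.$$

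We have $A_y\le h(y)$ on $C_1$ and $B_y\le h(y)$ on $Q_1$. Thus, for $x\in C$ and $u\in Q$,

$$A_y(x)\le h(y)(1+G_1(x)),\qquad B_y(u)\le h(y)(1+H_1(u)),\tag{5}$$

$$A_y(x)+B_y(u)=\langle y,Lx-u\rangle.\tag{6}$$

For a sequence $(y_n)$, we abbreviate $A_{y_n}$ and $B_{y_n}$ to $A_n$ and $B_n$.

*Proof of* (i). By Baire's theorem, $\Omega$ contains a ball of $\mathcal K$ with center $0$ and some radius $2\varepsilon>0$. For a problem of $\mathcal P_\varepsilon$, feasibility gives $q\in LC-Q\subset\mathcal K$. Hence $LC-(Q+q)$ is a neighborhood of $0$ in $\mathcal K$. This problem satisfies (3), so (2) is solvable and [1, Theorem 1] applies. $\square$

For (ii) and (iii), let $T=\max_{x\in C_1}|t(Lx)|\ge1$ and $\rho=1/(2+2T)$. We attach to each history functions $G_\pi\ge G_1$ and $H_\pi\ge0$, with $F=0$, and an oracle for them. We verify (P1), (P2) and

- **(P3)** For infinite $\pi$, the problem belongs to the required class, and each of its solutions satisfies $f_\pi(t(Lx))=0$.

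Lemma 1, applied to $\theta_N=t(Lx_N)$, then gives the failure claimed in the theorem. Since $G_\pi$ is coercive and $H_\pi\ge0$, weak compactness shows that $V$ is lower semicontinuous. So there is no duality gap.

### 3.3 Proof of (ii)

*A sequence of almost supporting functionals.* Since $\mathcal K$ is not a subspace, there is $w=Lx^\circ-u^\circ$, with $x^\circ\in C_1$ and $u^\circ\in Q_1$, such that $-w\notin\mathcal K$. Separating $-\frac12 8^{-n}w$ from $\Omega$ and rescaling gives $y_n$ with

$$\langle y_n,w\rangle=-2\cdot4^n,\qquad h(y_n)\le2^{-n}.$$

By (6), either $A_n(x^\circ)\le-4^n$ for infinitely many $n$, or $B_n(u^\circ)\le-4^n$ for infinitely many $n$. We treat the first case. In the second, the supremum in (9) below is added to $H_2$ instead, with $t(u)$ and $B_n(u)$ in place of $t(Lx)$ and $A_n(x)$, and the proof is the same.

After passing to a subsequence, $A_n(x^\circ)\le-4^n$ and $h(y_n)\le2^{-n}$ for all $n\ge1$. By (5) and (6), every feasible point $x\in C\cap L^{-1}Q$ satisfies

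$$|A_n(x)|\le2^{-n}\big(1+G_1(x)+H_1(Lx)\big).\tag{7}$$

*A barrier.* Set

$$G_2=G_1+\sum_{n\ge1}2^{-n}(1+A_n)_+,\qquad H_2=H_1+\sum_{n\ge1}2^{-n}(1+B_n)_+.$$

By (5), these functions are in $\Gamma_0$ and have domains $C$ and $Q$. By (6) and (7),

$$G_2(x)+H_2(Lx)\ge2,\quad\text{with equality on }[x^-,x^+].\tag{8}$$

Let $g$ be a continuous convex function, and let $x$ be a point where $G_2+g$ has a subgradient. We claim that $A_n(x)\le-1$ for all large $n$.

Indeed, every summand of $G_2$ is nonnegative and vanishes at $x^\circ$. It is therefore nonincreasing along the segment from $x$ to $x^\circ$. If $A_n(x)>-1$, the $n$-th term of the series has derivative at most $2^{-n}(1-4^n)$ in the direction $x^\circ-x$. The directional derivative of $G_2+g$ is then at most $g(x^\circ)-g(x)+1-2^n$. A subgradient bounds this derivative from below, which proves the claim.

*The problems.* For a history $\pi$, put $c_j=\sum_{l=1}^j(d_l+2^{-l-1})$ and

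$$\varphi_0(x)=f_0(t(Lx)),\qquad\varphi_j(x)=f_j(t(Lx))+c_j+A_{n_j}(x)\quad(j\ge1),$$

$$G_\pi=G_2+\sup_j\varphi_j,\qquad H_\pi=H_2.\tag{9}$$

Let $O_\pi$ be the exact oracle. Since $\sum_jd_j\le1/16$, we have

$$\varphi_j\le\varphi_0+\tfrac58+A_{n_j}.\tag{10}$$

Together with (5), this gives $G_\pi\in\Gamma_0(\mathcal X)$ and $\operatorname{dom}G_\pi=C$.

We use the following observation: if $x=\operatorname{prox}_{\tau\Phi}(z)$, $\Phi'\ge\Phi$ and $\Phi'(x)=\Phi(x)$, then $\Phi'$ gives the same answer as $\Phi$.

For (P1), let $\pi$ be finite and $x=\operatorname{prox}_{\tau G_\pi}(z)$. By the claim and (10), a term appended with $n$ large does not change the value at $x$. So the answer is unchanged.

For (P2), $G_\pi$ is the increasing limit of the functions $G_{\pi|l}$. If these all return the same point and the same value for $l\ge k$, then $G_\pi$ takes that value there, and the observation applies.

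For (P3), let $\pi$ be infinite and $c=\lim c_j$. By (7), $\varphi_j(x)\to f_\pi(t(Lx))+c$ at every feasible point. On $[x^-,x^+]$, we have $A_{n_j}\le2^{-j-1}$ because $n_j\ge j+1$. Hence, on this segment,

$$\varphi_j(x)\le f_\pi(t(Lx))+\sum_{l>j}d_l+c_j+2^{-j-1}=f_\pi(t(Lx))+c,$$

and the same bound holds for $\varphi_0$. With (8), we obtain

$$G_\pi(x)+H_\pi(Lx)\ge2+c+f_\pi(t(Lx)),$$

with equality on $[x^-,x^+]$. On this segment $t(Lx)$ takes every value in $I_0$. So the minimum is $2+c$, it is attained, and (P3) holds. $\square$

### 3.4 Proof of (iii)

Here we use displacements that are large for suitable functionals but almost preserve the constraint $u=Lx$.

**Lemma 4.** *Let $\mathcal K$ be a nonclosed subspace and $\varepsilon>0$. There are $\alpha\in[0,1]$, sets $D_C$ and $D_Q$ that are graph-dense for $G_1$ and $H_1$, and sequences $y_n\in\mathcal Y$, $v_n\in C_1$, $u_n\in Q_1$ such that:*

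(a) *$w_n=Lv_n-u_n$ tends to $0$, $\|w_n\|\le\varepsilon$, and $t(Lv_n)=t(u_n)$;*

(b) *$h(\pm y_n)$ is bounded, $A_n\to0$ on $D_C$, and $B_n\to0$ on $D_Q$;*

(c) *for all $l\ne n$, the following numbers have modulus at most $2^{-n}$:*
$$A_n(v_n)-\alpha,\quad B_n(u_n)-(1-\alpha),\quad A_n(v_l),\quad B_n(u_l),\quad A_n(x^\pm),\quad B_n(Lx^\pm).$$

*Proof.* Since $\mathcal K$ is a subspace, the complete metric space $\Omega$ is the union of the closed sets $\Omega\cap(-i\Omega)$, $i\ge1$. By Baire's theorem, one of them contains a relative neighborhood of a point $w^\circ\in\Omega$. As $\Omega$ is bounded, there is $\lambda\in\,]0,1[$ with $(1-\lambda)w^\circ+\lambda\Omega\subset-i\Omega$. Hence $-\Omega\subset\kappa\Omega$, where $\kappa=(i+1)/\lambda$.

Since $\mathcal K$ is not closed, $\Omega$ is not a neighborhood of $0$ in $\overline{\mathcal K}$. Take $z_n\in\overline{\mathcal K}\setminus\Omega$ with $z_n\to0$. Let $w_n=Lv_n-u_n$, with $v_n\in C_1$ and $u_n\in Q_1$, be the projection of $z_n$ onto $\Omega$. Put $y_n=z_n-w_n$.

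Then $w_n\to0$ and $h(y_n)=\langle y_n,w_n\rangle$. This number is positive, because a nonzero element of $\overline{\mathcal K}$ cannot define a nonpositive functional on $\mathcal K$. Rescale $y_n$ so that $h(y_n)=1$. Then $h(\pm y_n)\le\kappa$.

Along a subsequence, $v_n\rightharpoonup v\in C_1$, and so $u_n\rightharpoonup Lv\in Q_1$. The numbers $\langle y_n,Lv_n-Lv\rangle$ and $\langle y_n,Lv-u_n\rangle$ are at most $1$ and add up to $1$. Along a further subsequence,

$$\langle y_n,Lv_n-Lv\rangle\to\alpha,\qquad\langle y_n,Lv-u_n\rangle\to1-\alpha\tag{11}$$

for some $\alpha\in[0,1]$.

We have $t(Lv_n)-t(u_n)\to0$. Replace $(v_n,u_n)$ by a convex combination with $(x^+,Lx^-)$ or $(x^-,Lx^+)$, with weights tending to zero, so that $t(Lv_n)=t(u_n)$. This preserves $w_n\to0$, the weak limits and (11).

By separability, choose countable graph-dense sets $D_C$ and $D_Q$. Include $x^\pm$, $v$ and all $v_n$ in the first, and $Lx^\pm$, $Lv$ and all $u_n$ in the second. By (5) and a diagonal extraction, we may assume that $A_n$ converges pointwise on $D_C$, and $B_n$ on $D_Q$. By weak convergence, a further extraction gives

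$$\langle y_{n-1},Lv_n-Lv\rangle\to0,\qquad\langle y_{n-1},Lv-u_n\rangle\to0.$$

Replace $y_n$ by $y_n-y_{n-1}$. Then (b) holds and (11) persists. In particular, $A_n(v_n)\to\alpha$ and $B_n(u_n)\to1-\alpha$.

For (c), note that $A_n(v_l)\to0$ as $n\to\infty$, that $A_n(v_l)\to A_n(v)$ as $l\to\infty$, and that $A_n(v)\to0$. Select indices $m_1<m_2<\cdots$ inductively so that, for all $l<i$,

$$|A_{m_i}(v)|<2^{-i},\qquad|A_{m_i}(v_{m_l})|<2^{-i},\qquad|A_{m_l}(v_{m_i})|<2^{-l}.$$

These conditions hold for all large $m_i$. So do their analogues for $B$, the remaining bounds in (c), and $\|w_{m_i}\|\le\varepsilon$. Relabeling finishes the proof. $\square$

*The problems.* For a history $\pi$, put $\mu_j=\sqrt{d_j}$ and $q_\pi=\sum_j\mu_jw_{n_j}$. Then $\|q_\pi\|\le\varepsilon$, and $t(u-q_\pi)=t(u)$ for all $u$. For $k$ from $0$ up to the length of $\pi$, define

$$\varphi_k(x)=\alpha\Big(f_k(t(Lx))-\sum_{j=1}^kd_j\Big)+2\sum_{j=1}^k\mu_j\big(A_{n_j}(x)+2^{-n_j}\big),$$

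$$\psi_k(u)=(1-\alpha)\Big(f_k(t(u))-\sum_{j=1}^kd_j\Big)+2\sum_{j=1}^k\mu_j\big(B_{n_j}(u)+2^{-n_j}\big),$$

$$G_\pi=G_1+\sup_k\varphi_k,\qquad H_\pi=\Big(H_1+\sup_k\psi_k\Big)(\,\cdot-q_\pi).$$

By (5) and Lemma 4(b), these functions are in $\Gamma_0$ and have domains $C$ and $Q+q_\pi$.

*Properties* (P1) *and* (P2). Append $(f,n)$ to a history $\pi$ of length $k$, and let $n\to\infty$. We have $G_{\pi'}\ge G_\pi$ and

$$\varphi_{k+1}\le\varphi_k+2\mu_{k+1}(A_n+2^{-n}).$$

Thus $G_{\pi'}\to G_\pi$ on $D_C$. This set is graph-dense for $G_\pi$, which is the sum of $G_1$ and a continuous function. The same argument applies to $H_\pi$ before translation, and $q_{\pi'}-q_\pi=\mu_{k+1}w_n\to0$. By Lemma 3(a), the exact answers converge.

Along an infinite history, the untranslated functions increase to their limits and the translations converge. By Lemma 3(b), the exact answers converge again. Lemma 2 now provides finite-precision oracles with (P1) and (P2).

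*Property* (P3). Let $\pi$ be infinite. If $x\in C$ and $u=Lx-q_\pi\in Q$, then (6) gives

$$\varphi_k(x)+\psi_k(u)=f_k(t(Lx))+c_k,\qquad c_k=\sum_{j=1}^k\Big(2\mu_j\big(\langle y_{n_j},q_\pi\rangle+2^{1-n_j}\big)-d_j\Big).$$

Since $q_\pi\in\Omega$, the numbers $\langle y_n,q_\pi\rangle$ are bounded, and $c_k$ has a finite limit $c$. Therefore

$$G_\pi(x)+H_\pi(Lx)\ge f_\pi(t(Lx))+c.\tag{12}$$

Let $\mu_0=1-\sum_{j\ge1}\mu_j$. For $z\in[x^-,x^+]$, consider

$$x=\mu_0z+\sum_{j\ge1}\mu_jv_{n_j}\in C_1,\qquad u=\mu_0Lz+\sum_{j\ge1}\mu_ju_{n_j}\in Q_1.$$

Then $u=Lx-q_\pi$. Lemma 4(c) gives $A_{n_k}(x)+2^{-n_k}\ge\alpha\mu_k$, so

$$\varphi_k(x)-\varphi_{k-1}(x)\ge-2\alpha d_k+2\alpha\mu_k^2=0.$$

Likewise $\psi_k(u)\ge\psi_{k-1}(u)$. Both suprema are thus limits, and equality holds in (12) at $x$.

As $z$ runs over the segment, $t(Lx)$ takes every value of modulus at most $1-\rho-\rho T=\frac12$. In particular, it reaches a zero of $f_\pi$. So the minimum is $c$, it is attained, and (P3) holds. This completes the proof of Theorem 1. $\square$

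## 4 Variants

Theorem 1 concerns convergence of the iterates, and does not exclude that they approach the solution set. With unbounded domains, this weaker goal can be out of reach too.

**Theorem 2.** *Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional and let $C$ and $Q$ be closed. Assume that* (3) *fails and that $LC\cap Q$ contains two noncollinear half-lines with the same direction. For every algorithm and every $p>\frac12$, there is a problem of $\mathcal P_0$, with no duality gap, on which the distance from $x_N$ to the solution set tends to zero with probability less than $p$, with the exact oracle.*

An example is $L=I$ on $\mathbb R^3$, with $C$ a half-space and $Q$ its boundary plane.

*Proof.* In finite dimension, the failure of (3) gives $y$ such that $\langle y,\cdot\rangle$ is nonpositive and not identically zero on $\mathcal K$. Define $A=A_y$ and $B=B_y$ using a feasible point $\bar x$. Then $A\le0$ on $C$ and $B\le0$ on $Q$, and $A(x)=B(Lx)=0$ at feasible points. We assume that $A$ is not identically zero on $C$. Otherwise $B$ is not identically zero on $Q$, and we carry out the construction in $H$.

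Choose affine functions $t$ and $s$ on $\mathcal Y$ such that $t=0$ on one half-line, $t=1$ on the other, and $s\to+\infty$ along both. For positive numbers $n_j$ to be chosen and $k\in\{1,2,\ldots,\infty\}$, let problem $k$ have $F=0$, $H=\iota_Q$ and

$$G=\iota_C-\sqrt{-A}+\sup_{j\le k}\,(\chi_j\circ L+n_jA),\qquad\chi_j=\max\Big\{\frac{|t-1|-1}{j},\ |t|-\frac sj\Big\}.$$

For finite $k$, the objective is at least $(|t(Lx)-1|-1)/k$. It equals $-1/k$ at feasible points with $t(Lx)=1$ and $s(Lx)\ge k+1$. So solutions exist, and all satisfy $t(Lx)=1$.

For $k=\infty$, the objective is at least $|t(Lx)|$. It vanishes at feasible points with $t(Lx)=0$ and $s(Lx)\ge0$. So solutions exist, and all satisfy $t(Lx)=0$.

If $x\in C$ and $Lx-w\in Q$, then $A(x)\ge\langle y,w\rangle$ by (6). Hence, for every integer $j\le k$,

$$V(w)\ge-|\langle y,w\rangle|^{1/2}-1/j-n_j|\langle y,w\rangle|.$$

Letting $w\to0$ shows that none of these problems has a duality gap.

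The square root has infinite slope at $A=0$. So, for finite $k$, every proximal point of $G$ satisfies $A<0$. As in Sect. 3.3, each answer for problem $k$ is then also the answer for problem $k+1$ once $n_{k+1}$ is large. An answer common to all finite problems from $k$ on is also the answer for problem $\infty$.

Suppose that the distance tends to zero with probability at least $p$ on all the finite problems, for all choices of the $n_j$. Take $n_1=1$. Inductively, choose increasing times $N_k$ such that $t(Lx_{N_k})>\frac12$ with probability at least $p-2^{-k}$ on problem $k$. Then choose $n_{k+1}$ so that the first $N_k$ answers change with probability at most $2^{-k}$.

On problem $\infty$, the event $t(Lx_{N_k})>\frac12$ has probability at least $p-3\cdot2^{-k}$. It thus occurs infinitely often with probability at least $p$. So the distance tends to zero with probability at most $1-p<p$. $\square$

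The obstruction does not depend on functions with infinite slopes. In finite precision, it also occurs for a linear objective with projections, and for a smooth constraint with values and gradients. In the next statement, a query consists of a point and a tolerance.

**Theorem 3.** *Consider the solvable problems in either of the following classes:*

(i) *minimize $\xi_2$ over $\xi\in S\cap\{\xi_3=0\}$, where $S\subset\mathbb R^3$ is closed and convex and the oracle returns projections onto $S$;*

(ii) *minimize $\xi_2$ over $\xi\in\mathbb R^2$ subject to $g(\xi)\le0$, where $g$ is convex with a $2$-Lipschitz gradient and the oracle returns $g$ and $\nabla g$.*

*For every algorithm and every $p>0$, there are a problem in the class and a finite-precision oracle for it with which the iterates converge to a solution with probability less than $p$.*

*Proof.* Take $\rho=\frac14$. For a history, put $n_0=0$ and $c_j=\sum_{l=1}^jd_l$. The functions $f_j+c_j$ increase with $j$. Along an infinite history they tend to $f_\pi+c$, where $c=\lim c_j$. Define

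$$S_\pi=\{\xi:\ \xi_3\ge0,\ \ \xi_2\ge f_j(\xi_1)+c_j-n_j\xi_3\ \text{ for all }j\ge0\},$$

$$g_\pi=\tfrac12\sum_{j\ge0}2^{-n_j}\operatorname{dist}^2\big(\cdot,\operatorname{epi}(f_j+c_j)\big).$$

The gradient of $g_\pi$ is $2$-Lipschitz. For infinite $\pi$, both feasible sets are copies of $\operatorname{epi}(f_\pi+c)$. So solutions exist and satisfy $f_\pi(\xi_1)=0$.

The hypotheses of Lemma 2 hold for $g_\pi$, because an appended term has weight $2^{-n}$ and the series converges locally uniformly with its gradient. They hold for $S_\pi$ by Lemma 3, applied to $\iota_{S_\pi}$ with the graph-dense set $S_\pi\cap\{\xi_3>0\}$. Apply Lemma 1 to the first coordinate of the iterates. $\square$

We end with the limits of Theorem 1.

First, its two-point assumption cannot simply be deleted. If the domains are known and there is only one feasible point, an algorithm can output it.

Second, part (iii) needs both finite precision and an unknown translation. Take $L=I$, and let $C$ and $Q$ be closed subspaces with $C+Q$ not closed and $W=C\cap Q\ne\{0\}$. The set $Q+q$ is known if $\varepsilon=0$, and one exact call to $\operatorname{prox}_H$ reveals it otherwise. It determines the feasible set $x^\circ+W$. The problem can then be rewritten on $W$, with the operator $x\mapsto(x,x)$ and the function $(v,u)\mapsto G(x^\circ+v)+H(x^\circ+u)$. The cone of this reformulation is the closed subspace $C\times Q$, so Algorithm 1 converges on it.

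Third, the theorem concerns guarantees based on the domains. Further information on the functions, such as polyhedrality in finite dimension, can make (2) solvable without (3), and Algorithm 1 then converges.
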